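# The Limits of Private Off-Policy Evaluation with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation is often applied to personal records, using function approximators much richer than linear ones. We determine what differential privacy costs when the function class is arbitrary.

If the value function is released, privacy can leave an error that no amount of data removes. Among classes whose sequential fat-shattering dimension is at most $\varphi(\eta)$ at each scale $\eta$, the largest such error is $\min\{1,\inf_\eta \eta(1+\varphi(\eta))\}$, up to universal constants. The upper bound privatizes any estimator with outputs in the class, and it holds at every state, including states absent from the data. The lower bound uses random walks on high-girth expanders and shows that Golowich's growth condition for private regression is optimal.

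If only the expected return is released, the cost of privacy is an additive term that does not depend on the function class. We prove that this term is optimal.

## 1 Introduction

A hospital considering a new treatment policy would like to predict its performance from the records of past patients. It may publish the expected outcome of the policy, or a value function that predicts the outcome from each state. Neither release should expose any one patient.

Balle et al. [2016] gave differentially private methods for on-policy evaluation. Xie et al. [2019] handled the off-policy case by adding noise to the updates of GTD2. These methods rely on linear or tabular structure, as do the private offline methods of Qiao and Wang [2023]. He and Zhou [2026] allow general function classes in online learning, with bounds that depend on cardinalities or covering numbers. We ask whether off-policy evaluation can always be made private when it is possible without privacy. The answer has two parts.

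First, consider releasing a value function. Call the error that privacy forces in the limit of infinite data the *error floor* of the class $\mathcal F$. Let $\mathrm{sfat}_\eta$ be the sequential fat-shattering dimension. Our main result (Theorem 5) is that, for every function $\varphi$,

$$
\frac{\min\{1,\Phi\}}{300}\ \le\ \sup_{\mathcal F:\ \mathrm{sfat}_\eta(\mathcal F)\le\varphi(\eta)\ \forall\eta}\mathrm{floor}(\mathcal F)\ \le\ 6\Phi,
\qquad \Phi:=\inf_{0<\eta\le1}\eta\,(1+\varphi(\eta)).
\tag{1}
$$

Thus dimension $o(1/\eta)$ always allows consistent private evaluation. Dimension $c/\eta$ does not, for any $c>0$. The upper bound adds no coverage or Bellman completeness assumption to those of the non-private estimator.

Second, consider releasing the expected return. Suppose there are $m$ trajectories, the effective horizon is $H$, and the density ratio is at most $C$. Under standard assumptions, $\varepsilon$-differential privacy adds error $O(HC/(m\varepsilon))$ whatever the function class, and this term is necessary (Theorems 3 and 6).

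The closest work to (1) is in private learning theory. Private and online learnability coincide for binary classes [Alon et al., 2019; Bun et al., 2020], but they differ for partial classes and for infinite label sets [arXiv:2612.36889]. For real-valued classes, Jung et al. [2020] showed that private learning requires $\mathrm{sfat}_\eta<\infty$ at every scale. Golowich [2021] achieved excess error $O(\eta\,\mathrm{sfat}_\eta)$, so $\liminf_{\eta\to0}\eta\,\mathrm{sfat}_\eta=0$ suffices.

We strengthen that result in two ways. Golowich controls error under the distribution of the data, whereas off-policy evaluation needs control under a distribution that cannot be sampled. Our guarantee holds at all states simultaneously. We also show that the loss $\eta\,\mathrm{sfat}_\eta$ is unavoidable, so no weaker growth condition suffices, even for regression.

Sections 2 and 3 give background. Section 4 presents the algorithms, and Sections 5 and 6 analyze their privacy and utility. Section 7 gives the matching lower bounds, and Section 8 concludes. All proofs are in the appendix.

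## 2 Background: Off-Policy Evaluation

We consider Markov decision processes (MDPs) with countable state and action sets $\mathcal S$ and $\mathcal A$, rewards in $[0,1]$, and discount $\gamma<1$. Let $H=1/(1-\gamma)$. Fix a target policy $\pi$. We assume that rewards are scaled so that its value functions $V^\pi$ and $Q^\pi$ lie in $[0,1]$.

The data are $m$ i.i.d. trajectories $(S_t,A_t,R_t,S_{t+1})_{t=0}^{\tau-1}$, one per person. The behavior policy may be unknown and may depend on the history of the current trajectory.

**Estimating the value function.** A *problem* consists of an MDP, a behavior policy and initial distribution for the data, and an evaluation distribution $\nu$ on $\mathcal S$. The error of an estimate $\widehat V$ is $\mathbf E_{s\sim\nu}|\widehat V(s)-V^\pi(s)|$. Typically $\nu$ is the unknown occupancy distribution of $\pi$.

Let $\mathcal F\subseteq[0,1]^{\mathcal S}$ be nonempty and countable. A family of problems is *$\mathcal F$-solvable* if some estimator with outputs in $\mathcal F$ has worst-case expected error $\alpha(m)\to0$ over the family.

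**Definition 1 (Sequential Fat-Shattering Dimension** [Rakhlin et al., 2015]**).** The empty class has dimension $-1$, and a nonempty class has dimension at least $0$. For $k\ge0$, we have $\mathrm{sfat}_\eta(U)\ge k+1$ if, for some state $s$ and real $y$, both
$$\{f\in U:f(s)\le y\}\quad\text{and}\quad\{f\in U:f(s)\ge y+\eta\}$$
have $\mathrm{sfat}_\eta$ at least $k$.

**Estimating the return.** For a known distribution $\rho$, let $J=\mathbf E_{s\sim\rho}V^\pi(s)$. Write $q(s,\pi)=\mathbf E_{a\sim\pi(s)}q(s,a)$ and $q(\rho,\pi)=\mathbf E_{s\sim\rho}q(s,\pi)$.

Let $\mu$ be the law of $(S_t,A_t)$ in the data, averaged over $t$. When we estimate $J$, we assume that the normalized discounted occupancy of $\pi$, started from $\rho$, has a density $w^\pi$ with respect to $\mu$. If $\mathcal T^\pi$ is the Bellman operator, telescoping gives, for every bounded $q$,
$$
J=q(\rho,\pi)+H\,\mathbf E_\mu\big[w^\pi(\mathcal T^\pi q-q)\big].\tag{2}
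$$

## 3 Background: Differential Privacy

Two data sets are *adjacent* if one is obtained from the other by replacing one entire trajectory.

**Definition 2 (Differential Privacy** [Dwork et al., 2006]**).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr(\mathcal M(D)\in E)\le e^\varepsilon\Pr(\mathcal M(D')\in E)+\delta$$
for all adjacent $D,D'$ and all events $E$.

Throughout, $0<\varepsilon\le1$. Fix any sequence $\delta_m\in(0,1)$ with $\delta_m=o(m^{-3})$ and $\ln(1/\delta_m)=o(m)$. The constants in (1) do not depend on these choices.

**Definition 3 (Error Floor).** For a family $\mathfrak P$ of problems, let $R_m(\mathfrak P)$ be the minimax expected error of $(\varepsilon,\delta_m)$-DP estimators that use $m$ trajectories. These estimators may output any function. Define
$$\mathrm{floor}(\mathcal F)=\sup_{\mathfrak P\text{ is }\mathcal F\text{-solvable}}\ \limsup_{m\to\infty}R_m(\mathfrak P).$$

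Our lower bound uses two published results about privacy.

**Fact 1** [Balle et al., 2018]. Running an $(\varepsilon,\delta)$-DP mechanism on $m$ entries sampled without replacement from $n$ entries is $\big(\ln(1+\frac mn(e^\varepsilon-1)),\frac mn\delta\big)$-DP.

**Fact 2** [Bun et al., 2015, Theorem 3.2]. Suppose that a $(1/5,\,1/(50n^2))$-DP mechanism, on every input $y\in\{1,\dots,M\}^n$, returns a point of $[\min y,\max y]$ with probability at least $3/4$. Then $n=\Omega(\log^*M)$.

## 4 Differentially Private Off-Policy Evaluation Algorithms

### 4.1 Releasing the value function

We run a non-private estimator on disjoint blocks of data, as in sample-and-aggregate [Nissim et al., 2007]. We then select a function that lies approximately between the resulting estimates at every state. The candidates come from sets that are fixed before the data are seen. We define these sets first.

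Fix $\eta>0$, write $\dim$ for $\mathrm{sfat}_\eta$, and suppose $d=\dim\mathcal F<\infty$. For $U\subseteq\mathcal F$, let $c_k(U)$ be the least number of subclasses of $\mathcal F$ of dimension less than $k$ that cover $U$. This quantity is monotone and subadditive in $U$. We have $c_k(\emptyset)=0$ and $c_{d+1}(U)\le1$, and $c_0(U)=\infty$ if $U\neq\emptyset$. Put
$$N_{d+1}=1,\qquad N_k=5N_{k+1}^2\quad(0\le k\le d).$$

A *band* $I$ assigns an interval $I(s)$ to each state. For $T\subseteq\mathcal S$, let
$$U[I,T]=\{f\in U: f(s)\in I(s)\text{ for all }s\in T\}.$$
The band around a function $g:\mathcal S\to\mathbb R$ is $B_g(s)=(g(s)-\eta,\,g(s)+\eta)$.

**Definition 4 (Large Bands and Typical Functions).**

- A band $I$ is *$k$-large* if $c_k(\mathcal F[I,T])>N_k$ whenever $|T|\le N_k$.
- A function $g$ is *$k$-typical* if $c_k(\mathcal F[B_g,T])>N_{k+1}$ whenever $|T|\le2N_{k+1}$.

For $0\le k\le d$, fix a maximal set $\mathcal N_k$ of $k$-typical functions such that any two members differ by at least $4\eta$ at some state. Such a set exists by Zorn's lemma and may be infinite. For $\delta\in(0,1)$, put
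$$Z=(d+1)^2N_0,\qquad G=\Big\lceil\frac4\varepsilon\ln\frac Z{\delta^2}\Big\rceil,\qquad L=3(d+2)N_0,\qquad K=LG .$$

**Algorithm 1 (Statewise Aggregation).** *Input:* $m\ge K$ trajectories and an estimator with outputs in $\mathcal F$.

1. Run the estimator independently on $K$ disjoint blocks of $\lfloor m/K\rfloor$ trajectories, obtaining $f_1,\dots,f_K$.
2. For $0\le k,i\le d$ and $g\in\mathcal N_k$, put $t_i=(6i+5)\eta$ and define the depth
$$D_i(g)=\min_{s\in\mathcal S}\min\big\{\#\{b:f_b(s)\le g(s)+t_i\},\ \#\{b:f_b(s)\ge g(s)-t_i\}\big\}.$$
3. Let $\theta_{k,i}$ be the least integer $j\ge G$ such that at most $N_{k+1}$ members of $\mathcal N_k$ have $D_i>j$.
4. Give the candidate $(k,i,g)$ the score $u=\max\{D_i(g)-\theta_{k,i},0\}$ and the weight $e^{\varepsilon u/4}-1$. Give a failure symbol the weight $Z/\delta$.
5. Sample in proportion to the weights. Output the sampled $g$, or the zero function on failure.

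The design draws on several earlier ideas. Looking for a level at which the dimension stops changing is due to Ghazi et al. [2021]. Fixing representative functions in advance is due to Golowich [2021]. The numbers $c_k$ are a finite analogue of ranks in model theory; Moran and Yan [2026] use such ranks for binary classes. Steps 3–5 adapt the selection methods of Beimel et al. [2013] and Durfee and Rogers [2019].

### 4.2 Releasing the return

Let $\mathcal Q\subseteq[0,1]^{\mathcal S\times\mathcal A}$, $\mathcal W\subseteq[0,C]^{\mathcal S\times\mathcal A}$, and $0<\kappa\le1/C$. For one trajectory, put
$$Y(q,w)=\frac1\tau\sum_{t=0}^{\tau-1}w(S_t,A_t)\Big(R_t+\gamma q(S_{t+1},\pi)-q(S_t,A_t)-\kappa w(S_t,A_t)\Big).$$
Let $\overline Y$ be its average over the $m$ trajectories, and let $\widehat{\mathcal L}(q,w)=q(\rho,\pi)+H\,\overline Y(q,w)$.

**Algorithm 2 (Saddle Value Perturbation).** Output
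$$\widehat J=\inf_{q\in\mathcal Q}\sup_{w\in\mathcal W}\widehat{\mathcal L}(q,w)+\mathrm{Laplace}\Big(\frac{4HC}{m\varepsilon}\Big).$$

This objective is a regularized form of those of Uehara et al. [2020] and Jiang and Huang [2020]. Xie et al. [2019] also use a saddle-point problem, and they perturb the iterates that solve it. We perturb only the optimal value, which is stable even when the optimizers are not.

## 5 Privacy Analysis

**Theorem 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. Algorithm 2 is $(\varepsilon,0)$-DP.*

The proof is in Appendix A and makes no assumption about how the data were generated. In Algorithm 1, Step 3 leaves at most $Z$ candidates with positive weight. The failure symbol is heavy enough to hide any candidate that enters or leaves this set.

## 6 Utility Analysis

Two lemmas drive the analysis of Algorithm 1. The first finds a candidate near a large band. The second shows that a band that is not too large contains few candidates.

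**Lemma 1.** *If $I$ is $k$-large but not $(k+1)$-large, then some $k$-typical $g$ satisfies $\mathrm{dist}(g(s),I(s))<\eta$ at every state $s$.*

**Lemma 2.** *If $I$ is not $(k+1)$-large, then at most $N_{k+1}$ members $g$ of $\mathcal N_k$ satisfy $B_g(s)\subseteq I(s)$ at every state $s$.*

We apply the lemmas to $d+2$ nested bands around the estimates. Two consecutive bands must be equally large. Each band is $O(\eta)$ wider than the last, which produces the error term $\eta d$.

**Theorem 2.** *On every data set, Algorithm 1 fails with probability at most $\delta$. When it does not fail, its output $g$ satisfies, for every function $V$ and every state $s$,*
$$|g(s)-V(s)|\le\frac LK\sum_{b=1}^K|f_b(s)-V(s)|+(6d+5)\eta.\tag{3}$$
*Consequently, if the non-private estimator has expected error at most $\alpha(\cdot)$, then Algorithm 1 has expected error at most*
$$L\,\alpha(\lfloor m/K\rfloor)+(6d+5)\eta+\delta.$$

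Because (3) is pointwise, it can be integrated against any distribution. This includes the occupancy of a policy that is chosen after seeing $g$. The theorem also applies to action-value functions, by treating state-action pairs as states. The factor $L$ depends only on $d$, and for fixed $d$ the number of blocks is $O(\varepsilon^{-1}\ln(2/\delta))$.

For the return we use either of two standard conditions.

**Assumption 1.** We have $Q^\pi\in\mathcal Q$ and $w^\pi\le C$. In addition, one of the following holds:

- (a) $w^\pi\in\mathcal W$.
- (b) $\mathcal T^\pi\mathcal Q\subseteq\mathcal Q$, and $\mathcal W$ consists of the functions $(q'-q)/(4\kappa)$, clipped to $[0,C]$, for $q,q'\in\mathcal Q$.

**Theorem 3.** *Suppose that Assumption 1 holds and the classes are finite. Let $N=|\mathcal Q||\mathcal W|$ in case (a) and $N=|\mathcal Q|^3$ in case (b). For $\beta\in(0,1)$, put $\Lambda=\ln(2N/\beta)$. If $m\ge C\Lambda$ and $\kappa=\sqrt{\Lambda/(Cm)}$, then with probability at least $1-2\beta$,*
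$$|\widehat J-J|\le 7H\sqrt{\frac{C\Lambda}m}+\frac{4HC\ln(1/\beta)}{m\varepsilon}.$$
*For arbitrary classes satisfying Assumption 1 and any $\kappa\in(0,1/C]$, the bound holds with the first term replaced by $2\kappa HC+\sup_{q,w}|\widehat{\mathcal L}-\mathbf E\widehat{\mathcal L}|$.*

The first term is the usual non-private rate. The second term does not involve the function classes.

## 7 Lower Bounds

**Value functions.** For each integer $r\ge1$, fix a finite $6$-regular graph $\Gamma_r$ with two properties. Its girth exceeds $16r$, and its random walk operator has norm at most $3/4$ on mean-zero functions. The non-bipartite Ramanujan graphs of Lubotzky et al. [1988] qualify, since they have unbounded girth and norm at most $\sqrt5/3$.

Let $\mathcal S$ be the disjoint union of these graphs and one terminal state. For a vertex $a$ of $\Gamma_r$, define
$$f_a(s)=\min\{1,\ \max\{0,\ 2-\mathrm{dist}(a,s)/r\}\}\qquad(s\in\Gamma_r),$$
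and let $f_a=0$ elsewhere. Thus $f_a$ equals $1$ near a goal $a$ and decays linearly with distance. Let $\mathcal F^\star$ be the class of all these functions.

The family $\mathfrak P^\star$ has one problem for each $r$, each $a\in\Gamma_r$, and each distribution $\nu_+$ on the ball of radius $r/2$ around $a$. There is a single action. From state $s$, the agent receives reward $f_a(s)$ and moves to the terminal state. The initial and evaluation distributions both equal $\frac12(\nu_++\nu_-)$, where $\nu_-$ is uniform on the vertices of $\Gamma_r$ farther than $3r$ from $a$.

**Theorem 4.**

1. *For all $\eta\in(0,1]$, we have $\mathrm{sfat}_\eta(\mathcal F^\star)\le5/\eta$.*
2. *Some estimator with outputs in $\mathcal F^\star$ has expected error at most $2^{-m}$ on every problem in $\mathfrak P^\star$.*
3. *For every $m$, every $(1,\,1/(5000m^3))$-DP estimator has expected error greater than $1/50$ on some problem in $\mathfrak P^\star$.*

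To prove part 3, we place the entries of an ordered data set along a random walk in $\Gamma_r$. An accurate estimate is large near the data, and the estimator has no information about how the walk continues beyond the data. Expansion lets us turn any such estimate into a point between the smallest and largest entries. This contradicts Fact 2.

Combining Theorems 2 and 4 gives the main result.

**Theorem 5.** *The inequalities (1) hold for every $\varphi:(0,1]\to[0,\infty]$. In particular, all classes with $\mathrm{sfat}_\eta\le\varphi(\eta)$ at every scale have error floor zero if and only if $\liminf_{\eta\to0}\eta\,\varphi(\eta)=0$.*

The hard problems are on-policy and amount to noiseless regression. Together with the sufficiency result of Golowich [2021], they show that the same condition on $\varphi$ is necessary and sufficient for all such classes to be privately learnable.

**Returns.** The privacy term of Theorem 3 is also tight.

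**Theorem 6.** *Let $C\ge2$ and $\delta\le\varepsilon$, and fix any $\gamma$, $\tau$ and $m$. There are two instances, and classes with $|\mathcal Q|=4$ and $|\mathcal W|=1$, with the following properties. Both instances satisfy Assumption 1(a) and $\mathcal T^\pi\mathcal Q\subseteq\mathcal Q$. Every $(\varepsilon,\delta)$-DP estimator has*
$$|\widehat J-J|\ge\frac1{24}\min\Big\{1,\frac{HC}{m\varepsilon}\Big\}$$
*with probability at least $1/4$ on one of them.*

## 8 Discussion and Conclusion

With general function approximation, the cost of privacy depends on what is released. The return can be released at an optimal additive cost that is independent of the function class. The value function can suffer a permanent loss of accuracy, whose worst case is given by (1).

These results are statistical, and we make no claim of computational efficiency. The factor $L$ in Theorem 2 is doubly exponential in $d$, while Golowich's weaker guarantee needs only singly exponentially many samples. Theorem 5 concerns the worst class with a given growth rate, so particular classes that grow faster can still have error floor zero. Finding efficient statewise aggregation methods for such classes is a natural next step.

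# Appendix

## A Proofs in Privacy Analysis

### A.1 Proof of Theorem 1

*Algorithm 1.* Fix the random seeds of the $K$ runs. Replacing a trajectory changes at most one $f_b$, so each depth changes by at most $1$. Hence each $\theta_{k,i}$ changes by at most $1$, and each score by at most $2$. For each pair $(k,i)$, at most $N_{k+1}\le N_0$ candidates have positive weight. In total, at most $Z$ candidates do.

Let $v,v'$ be the weights for two adjacent data sets, and let $W,W'$ be their totals, including the failure symbol. Put $a=e^{\varepsilon/2}<2$. Every candidate satisfies $v+1\le a(v'+1)$. Summing over the candidates with $v>0$ gives, for any set $E$ of outcomes,
$$v(E)\le a\,v'(E)+(a-1)Z.$$
This also holds when $E$ contains the failure symbol, whose weight is the same for both data sets.

Exchanging $v$ and $v'$ and taking $E$ to be the set of all candidates gives
$$W'\le Z/\delta+a(W-Z/\delta)+(a-1)Z\le aW.$$
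Since $W\ge Z/\delta$,
$$\frac{v(E)}W\le a^2\frac{v'(E)}{W'}+(a-1)\delta\le e^\varepsilon\frac{v'(E)}{W'}+\delta.$$
Averaging over the seeds proves the claim.

*Algorithm 2.* We have $R_t+\gamma q(S_{t+1},\pi)-q(S_t,A_t)\in[-1,2]$ and $\kappa w\in[0,1]$. Therefore
$$|Y(q,w)|\le\frac2\tau\sum_t w(S_t,A_t)\le2C.\tag{4}$$
Replacing a trajectory changes $\widehat{\mathcal L}$ by at most $4HC/m$, uniformly in $(q,w)$. The same bound holds for $\inf_q\sup_w\widehat{\mathcal L}$, so the Laplace noise gives $(\varepsilon,0)$-DP. ∎

## B Proofs in Utility Analysis

Every nonempty $U\subseteq\mathcal F$ has a *center* $g_U$, defined as follows. Let $g_U(s)$ be the least $y\in\eta\mathbb Z$ such that $\dim\{f\in U:f(s)\le y\}=\dim U$. The two *tails* of $U$ at $s$ are
$$\{f\in U:f(s)\le g_U(s)-\eta\}\quad\text{and}\quad\{f\in U:f(s)\ge g_U(s)+\eta\}.$$
Both tails have dimension less than $\dim U$. For the first, this follows from the minimality of $g_U(s)$. If the second had dimension $\dim U$, Definition 1 would give $\dim U\ge\dim U+1$.

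In the next two proofs, write $N=N_{k+1}$. Since $I$ is not $(k+1)$-large, there is a set $T_0$ with $|T_0|\le N$ such that $\mathcal F[I,T_0]$ is covered by at most $N$ nonempty classes $U_j\subseteq\mathcal F$, each of dimension at most $k$.

### B.1 Proof of Lemma 1

We claim that some $U=U_j$ satisfies
$$c_k(U[I,T])>5N\quad\text{whenever }|T|\le1.\tag{5}$$
Otherwise, choose a violating set $T_j$ for each $j$ and let $T=T_0\cup\bigcup_jT_j$. Then $|T|\le2N\le N_k$, and $\mathcal F[I,T]\subseteq\bigcup_jU_j[I,T_j]$. This gives $c_k(\mathcal F[I,T])\le5N^2=N_k$, although $I$ is $k$-large. The claim follows.

Let $g=g_U$. All tails of $U$ have dimension less than $k$. If $|T|\le2N$, then $U$ is covered by $\mathcal F[B_g,T]$ and at most $4N$ tails. By (5) with the empty set, $c_k(U)>5N$. Hence $c_k(\mathcal F[B_g,T])>N$, and $g$ is $k$-typical.

Finally, suppose that $\mathrm{dist}(g(s),I(s))\ge\eta$ at some state $s$. Since $I(s)$ is an interval, $U[I,\{s\}]$ lies in a single tail. Then $c_k(U[I,\{s\}])\le1$, contradicting (5). ∎

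### B.2 Proof of Lemma 2

Let $g$ be $k$-typical, with $B_g(s)\subseteq I(s)$ at every state. Suppose that for each $j$ there is a state $s_j$ with $|g(s_j)-g_{U_j}(s_j)|\ge2\eta$. Let $T$ consist of $T_0$ and these states, so that $|T|\le2N$.

The class $\mathcal F[B_g,T]$ is contained in $\mathcal F[I,T_0]$, and hence in $\bigcup_jU_j$. Its intersection with $U_j$ lies in one tail of $U_j$ at $s_j$. Therefore $c_k(\mathcal F[B_g,T])\le N$, contradicting typicality.

So there is a $j$ such that $|g-g_{U_j}|<2\eta$ at every state. Two members of $\mathcal N_k$ cannot share this $j$, because they differ by at least $4\eta$ somewhere. There are at most $N$ values of $j$. ∎

### B.3 Proof of Theorem 2

Condition on $f_1,\dots,f_K$. Let $\mathrm{lo}_j(s)$ and $\mathrm{hi}_j(s)$ be the $j$th smallest and $j$th largest of $f_1(s),\dots,f_K(s)$. For $0\le i\le d+1$, put
$$j_i=(d+2-i)G+1,\qquad I_i(s)=[\,\mathrm{lo}_{j_i}(s)-6i\eta,\ \mathrm{hi}_{j_i}(s)+6i\eta\,].$$
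We have $j_0\le K/2$, so these intervals are nonempty. They grow with $i$.

At any one state, at most $2(d+2)G$ estimates lie outside $I_0$. Since $K>2(d+2)GN_0$, the class $\mathcal F[I_0,T]$ contains some $f_b$ whenever $|T|\le N_0$. Thus $I_0$ is $0$-large. No band is $(d+1)$-large.

Let $k_i$ be the largest $k$ for which $I_i$ is $k$-large. Then $0\le k_0\le\dots\le k_{d+1}\le d$. Hence $k_i=k_{i+1}$ for some $i\le d$. Call this common value $k$.

By Lemma 1 and the maximality of $\mathcal N_k$, some $g^\star\in\mathcal N_k$ is within $5\eta$ of $I_i$ at every state. Therefore $D_i(g^\star)\ge j_i$.

Any $g$ with $D_i(g)\ge j_{i+1}$ has $B_g(s)\subseteq I_{i+1}(s)$ at every state. By Lemma 2, at most $N_{k+1}$ members of $\mathcal N_k$ have this property. Since $j_{i+1}-1\ge G$, it follows that $\theta_{k,i}\le j_{i+1}-1$.

The candidate $(k,i,g^\star)$ therefore has score at least $G$. The total weight is at least
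$$Z/\delta+e^{\varepsilon G/4}-1\ge Z/\delta^2,$$
so the probability of failure is at most $\delta$.

A selected candidate $(k,i,g)$ has positive score, so $D_i(g)>G$. At each state $s$, at least $G$ estimates satisfy $f_b(s)\ge g(s)-t_i$. One of them has $|f_b(s)-V(s)|\le G^{-1}\sum_{b'}|f_{b'}(s)-V(s)|$. Hence
$$g(s)-V(s)\le G^{-1}\sum_b|f_b(s)-V(s)|+t_i.$$
The bound on $V(s)-g(s)$ is symmetric. Since $G^{-1}=L/K$ and $t_i\le(6d+5)\eta$, this proves (3).

For the last statement, take $V=V^\pi$, integrate against $\nu$, and take expectations. On failure, the error is at most $1$. ∎

### B.4 Proof of Theorem 3

Write $\Delta_q=\mathcal T^\pi q-q$ and $\|w\|^2=\mathbf E_\mu w^2$. Then $\mathbf EY(q,w)=\mathbf E_\mu[w\Delta_q]-\kappa\|w\|^2$. Suppose that, for some $b$ and all $(q,w)$,
$$|\overline Y(q,w)-\mathbf EY(q,w)|\le\kappa\|w\|^2+b.\tag{6}$$
Since $\Delta_{Q^\pi}=0$, we obtain $\sup_w\widehat{\mathcal L}(Q^\pi,w)\le J+Hb$.

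Conversely, for each $q\in\mathcal Q$ there is a $w\in\mathcal W$ with
$$\mathbf E_\mu[w\Delta_q-2\kappa w^2]\ge\mathbf E_\mu[w^\pi\Delta_q-2\kappa(w^\pi)^2].$$
In case (a), take $w=w^\pi$. In case (b), take $\Delta_q/(4\kappa)$ clipped to $[0,C]$. This function belongs to $\mathcal W$ and maximizes the integrand pointwise over $[0,C]$.

By (2), (6), and $\|w^\pi\|^2\le C$, this $w$ satisfies $\widehat{\mathcal L}(q,w)\ge J-H(2\kappa C+b)$. Therefore
$$\Big|\inf_q\sup_w\widehat{\mathcal L}(q,w)-J\Big|\le H(2\kappa C+b).$$
The Laplace noise exceeds $4HC\ln(1/\beta)/(m\varepsilon)$ in absolute value with probability $\beta$. Taking $b=\sup_{q,w}|\overline Y-\mathbf EY|$ proves the statement for arbitrary classes.

For finite classes, $m\ge C\Lambda$ ensures $\kappa\le1/C$. By (4) and Jensen's inequality, $\mathbf EY^2\le4\|w\|^2$ and $|Y-\mathbf EY|\le4C$. Bernstein's inequality and a union bound show that, with probability at least $1-\beta$, all pairs satisfy
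$$|\overline Y-\mathbf EY|\le\sqrt{\frac{8\|w\|^2\Lambda}m}+\frac{8C\Lambda}{3m}\le\kappa\|w\|^2+\frac{2\Lambda}{\kappa m}+\frac{3C\Lambda}m.$$
So (6) holds with $b=5\sqrt{C\Lambda/m}$. Since $2\kappa C=2\sqrt{C\Lambda/m}$, the bound follows. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4, parts 1 and 2

*Part 1.* Suppose that $\mathrm{sfat}_\eta(\mathcal F^\star)\ge k\ge1$. Follow the upper branch in Definition 1 for $k$ steps. This gives nonempty sets of goals $X_0\supseteq\dots\supseteq X_k$, states $z_j$, and goals $b_j\in X_{j-1}$ such that
$$f_a(z_j)\ge f_{b_j}(z_j)+\eta\quad\text{for all }a\in X_j.$$
In particular, $f_a(z_j)>0$ on $X_j$. So $X_1$ lies in a single graph $\Gamma_r$, and for $j\ge1$ the set $X_j$ lies within distance $2r$ of $z_j$. It follows that $\mathrm{diam}\,X_1\le4r$, and that $X_1$ and all the $z_j$ lie in the ball of radius $4r$ around $z_1$. Because the girth exceeds $16r$, graph distance on this ball is a tree metric.

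Let $j\ge2$ and $a,a'\in X_j$. The function $f_a$ is nonincreasing and $1/r$-Lipschitz in the distance to $a$. Hence both $\mathrm{dist}(a,z_j)$ and $\mathrm{dist}(a',z_j)$ are at most $\mathrm{dist}(b_j,z_j)-\eta r$. The four-point inequality for trees gives
$$
\begin{aligned}
\mathrm{dist}(a,a')+\mathrm{dist}(b_j,z_j)
&\le\max\{\mathrm{dist}(a,b_j)+\mathrm{dist}(a',z_j),\ \mathrm{dist}(a',b_j)+\mathrm{dist}(a,z_j)\}\\
&\le\mathrm{diam}\,X_{j-1}+\mathrm{dist}(b_j,z_j)-\eta r.
\end{aligned}
$$
Thus $\mathrm{diam}\,X_j\le\mathrm{diam}\,X_{j-1}-\eta r$, and so $k\le1+4/\eta\le5/\eta$.

*Part 2.* With probability $1-2^{-m}$, some trajectory starts at a state $z$ with reward $1$. In that case, output $f_z$. Since $\mathrm{dist}(a,z)\le r/2$, this function equals $1$ on the support of $\nu_+$ and $0$ on the support of $\nu_-$. Its error is zero. ∎

### C.2 An ordering lemma

The next lemma combines two standard arguments about expanders: closing up a small set, and ordering a sparse graph by repeatedly removing a vertex of low degree.

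**Lemma 3.** *Let $P$ be a symmetric stochastic matrix on a finite set $\Omega$, with norm at most $\lambda$ on mean-zero vectors. Let $B\subseteq\Omega$ satisfy $2|B|/|\Omega|+\lambda\le\xi$. Then there is a function $\mathrm{rank}:\Omega\to\{0,1,2,\dots\}$, positive on $B$, such that for every $\sigma\in\Omega$,*
$$P\big(\sigma,\{\sigma':\mathrm{rank}(\sigma')\ge\max\{1,\mathrm{rank}(\sigma)\}\}\big)\le\xi.$$

*Proof.* If $B$ is empty, take the zero function. Otherwise, let $e(E)=\sum_{\sigma\in E}P(\sigma,E)$. Splitting the indicator of $E$ into its constant and mean-zero parts gives $e(E)\le|E|(|E|/|\Omega|+\lambda)$. Thus
$$e(E)\le\xi|E|\quad\text{whenever }|E|\le2|B|.\tag{7}$$

Start with $E=B$. While some $\sigma\notin E$ has $P(\sigma,E)>\xi$, add it to $E$. By symmetry, each addition raises $e(E)$ by more than $2\xi$. After $|B|$ additions we would have $|E|=2|B|$ and $e(E)>\xi|E|$, contradicting (7). So the process stops with $|E|<2|B|$. Give rank $0$ to the elements outside $E$. The stopping rule proves the claim for them.

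By (7), every nonempty $E'\subseteq E$ contains a $\sigma$ with $P(\sigma,E')\le\xi$. Starting from $E'=E$, remove such elements one at a time, and give them the ranks $1,2,\dots$ in order. Just before $\sigma$ is removed, $E'$ is exactly the set of elements whose rank is at least that of $\sigma$. This proves the claim on $E$. ∎

### C.3 Proof of Theorem 4, part 3

Suppose that a $(1,1/(5000m^3))$-DP estimator has expected error at most $1/50$ on every problem in $\mathfrak P^\star$. Clipping its output to $[0,1]$ preserves both properties. Let $n=100m^2$, take any $M\ge m$, and set
$$\ell=6000M,\qquad r=4M\ell,\qquad\xi=\frac1{100M}.$$
We construct a mechanism as in Fact 2. Since $n$ is fixed and $M$ is arbitrary, this is a contradiction.

**Step 1: segments of a random walk.** Let $(\omega_t)_{t\in\mathbb Z}$ be a stationary simple random walk on $\Gamma_r$. Define the segments
$$\sigma_i=(\omega_{2(i-1)\ell+1},\dots,\omega_{2(i-1)\ell+\ell}).$$
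They form a stationary Markov chain. Each segment is uniform on the set $\Omega$ of walks with $\ell$ vertices. Let $P_j$ be the transition matrix from $\sigma_i$ to $\sigma_{i+j}$, so that $P_{-j}=P_j^\top$.

For $j\ge1$, the segments $\sigma_i$ and $\sigma_{i+j}$ are separated by more than $\ell$ steps. Conditioning on the last vertex of $\sigma_i$ and the first vertex of $\sigma_{i+j}$ shows that $P_j$ has norm at most $(3/4)^\ell\le4/\ell$ on mean-zero vectors. The same bound holds for the symmetric stochastic matrix
$$P=\frac1{2M}\sum_{j=1}^M(P_j+P_{-j}).$$

Let $h:\Gamma_r\to[0,1]$. If the average of $h$ over $\Gamma_r$ is at most $1/2$, let $B(h)\subseteq\Omega$ be the set of segments on which $h$ averages more than $3/4$. Otherwise, let $B(h)=\emptyset$.

The average of $h$ over a uniform segment has variance at most
$$\frac1{4\ell}\sum_{t\in\mathbb Z}(3/4)^{|t|}=\frac7{4\ell}.$$
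Chebyshev's inequality gives $|B(h)|/|\Omega|\le28/\ell$. Since $56/\ell+4/\ell=\xi$, Lemma 3 applies to $P$ and $B(h)$. It yields a function $\mathrm{rank}_h$, which we choose to depend only on the set $B(h)$.

**Step 2: the mechanism.** On input $y\in\{1,\dots,M\}^n$, do the following.

1. Draw the segments $\sigma_1,\dots,\sigma_M$, and sample $m$ entries of $y$ without replacement.
2. Convert each sampled entry $i$ into a trajectory, independently. With probability $1/2$, start at a uniformly chosen position of $\sigma_i$ and record reward $1$. Otherwise, start at a uniform vertex of $\Gamma_r$ and record reward $0$.
3. Run the estimator, and let $h$ be its output restricted to $\Gamma_r$.
4. Return an index $i\in\{1,\dots,M\}$ that maximizes $\mathrm{rank}_h(\sigma_i)$.

For fixed segments, each sampled entry affects one trajectory, and the last step is post-processing. By Fact 1 with $m/n=1/(100m)$, the mechanism is $(1/5,1/(50n^2))$-DP.

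**Step 3: some data segment has positive rank.** Put $a=\omega_1$. All $M$ segments lie within distance $2M\ell=r/2$ of $a$. Let $\nu_+$ be the law of a uniformly chosen position of $\sigma_{y_t}$, with $t$ uniform in $\{1,\dots,n\}$.

Given the walk, we couple the simulated trajectories with i.i.d. trajectories from the problem $(r,a,\nu_+)$. The coupling can fail in two ways.

- Sampling entries with replacement produces a repeat. This has probability at most $m^2/(2n)=1/200$.
- One of the uniform vertices lies within distance $3r$ of $a$. That ball has at most $2\cdot5^{3r}$ vertices, and the girth forces $|\Gamma_r|\ge5^{4r}$. So this has probability at most $2m5^{-r}\le1/200$.

By Markov's inequality, the error of $h$ on this problem is less than $1/8$ with probability at least $1-0.16-0.01=0.83$. On that event, $\mathbf E_{\nu_+}h>3/4$ and $\mathbf E_{\nu_-}h<1/4$. The average of $h$ over $\Gamma_r$ is then at most $1/4+2\cdot5^{-r}\le1/2$. Hence $\sigma_{y_t}\in B(h)$ for some $t$, and this segment has positive rank.

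**Step 4: segments outside the data have lower rank.** Let $y^-=\min y$ and $y^+=\max y$. Given $\sigma_{y^-},\dots,\sigma_{y^+}$, the function $h$ is independent of the other segments. So, given these segments and $h$, the segment $\sigma_{y^++j}$ has law $P_j(\sigma_{y^+},\cdot)$ for each $j\ge1$.

We have $\sum_{j=1}^MP_j\le2MP$ entrywise. By Lemma 3 and a union bound, except with probability $2M\xi=0.02$,
$$\mathrm{rank}_h(\sigma_i)<\max\{1,\mathrm{rank}_h(\sigma_{y^+})\}\quad\text{for all }y^+<i\le M.$$
The same argument with $P_{-j}$ and $\sigma_{y^-}$ handles the indices $i<y^-$, again except with probability $0.02$.

With probability at least $0.83-0.04>3/4$, the conclusions of Steps 3 and 4 all hold. Then every index of maximum rank lies in $[y^-,y^+]$. For large $M$, this contradicts Fact 2. ∎

### C.4 Proof of Theorem 5

For the upper bound, fix $\eta$ with $\varphi(\eta)<\infty$ and apply Theorem 2 with $\delta=\delta_m$. Then $L$ is constant and $K=o(m)$, so $L\,\alpha(\lfloor m/K\rfloor)+\delta_m\to0$. Hence
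$$\mathrm{floor}(\mathcal F)\le(6d+5)\eta\le6\eta(1+\varphi(\eta)).$$
Taking the infimum over $\eta$ gives $6\Phi$.

For the lower bound, assume $\Phi>0$ and put $c=\min\{1,\Phi\}/6$. Consider the class $c\mathcal F^\star$. For $\eta>c$, its dimension is $0$. For $\eta\le c$, part 1 of Theorem 4 gives
$$\mathrm{sfat}_\eta(c\mathcal F^\star)\le\frac{5c}\eta\le\frac{6c}\eta-1\le\varphi(\eta).$$
Multiply all rewards in $\mathfrak P^\star$ by $c$. By part 2, the resulting family is $c\mathcal F^\star$-solvable. Since $\delta_m=o(m^{-3})$, part 3 gives $R_m\ge c/50$ for all large $m$. This proves (1).

Finally, $\Phi=0$ if and only if $\liminf_{\eta\to0}\eta\,\varphi(\eta)=0$. ∎

### C.5 Proof of Theorem 6

There are two states, $x$ and $o$, and two actions, $0$ and $1$. At $x$, either action gives reward $\theta\in\{0,1\}$ and leads to $o$. At $o$, the reward is zero, action $0$ stays at $o$, and action $1$ leads to $x$. The target policy always takes action $0$. The two instances differ only in $\theta$.

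Let $p=\min\{1/(6m\varepsilon),\,1/(HC)\}$ and $\rho(x)=HCp/2$, so that $J=\theta HCp/2$. With probability $p$, a trajectory in the data starts at $x$ and then takes action $0$ at $x$ and action $1$ at $o$. Otherwise, it starts at $o$ and always takes action $0$.

We have $\mu(x,0)\ge p/2$ and $\mu(o,0)=1-p\ge1/2$. The target occupancy of $(x,0)$ is $\rho(x)/H=Cp/2$, and the rest is on $(o,0)$. Hence $w^\pi\le C$, and $w^\pi$ does not depend on $\theta$. Take $\mathcal W=\{w^\pi\}$.

Let $\mathcal Q$ consist of the four functions with $q(x,0)=q(x,1)\in\{0,1\}$, $q(o,0)=0$, and $q(o,1)\in\{0,\gamma\}$. (When $\gamma=0$, use $q(o,1)\in\{0,1\}$.) In both instances, $\mathcal Q$ contains $Q^\pi$ and is closed under $\mathcal T^\pi$.

The two data sets can be coupled so that they differ in $mp$ trajectories on average. Replacing one trajectory moves the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. So the output laws under the two instances are within $3\varepsilon mp\le1/2$ of each other. On one instance, therefore, with probability at least $1/4$,
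$$|\widehat J-J|\ge\frac{HCp}4\ge\frac1{24}\min\Big\{1,\frac{HC}{m\varepsilon}\Big\}.\qquad∎$$
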